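# THE CRITICAL DIMENSION FOR SUBDIFFERENTIALS OF AUTONOMOUS CONVEX COSTS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and main results

Let $\Omega$ be a space of finite measure, $1<P<\infty$, $1/P+1/P'=1$ and $V=L^P(\Omega;R^N)$. We write $\|\cdot\|_r$ for the norm of $L^r$, $(\cdot,\cdot)$ for the integral pairing and $[\cdot,\cdot]$ for ordered pairs. Scalar operators act on vector functions componentwise.

Let $\Lambda$ be a closed, densely defined linear operator in $L^P(\Omega)$ with bounded inverse $A$. We assume that the resolvents $J_h=(I+h\Lambda)^{-1}$, $0<h\le1$, exist and that, for some $d>2$,

$$J_h\ \text{ preserves positivity and is a contraction in } L^1 \text{ and in } L^\infty, \tag{1.1}$$

$$\|J_hv\|_s\le C_{r,s}\,h^{-\frac d2(\frac1r-\frac1s)}\|v\|_r\qquad\text{if } 1\le r\le s\le\infty,\quad \frac1r-\frac1s<\frac2d. \tag{1.2}$$

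There are two main examples. Let $D\subset R^n$ be open and bounded, and let $a$ be a real, bounded, measurable, uniformly elliptic matrix.

* $\Lambda=-\operatorname{div}(a(x)\nabla)$ on $\Omega=D$, with zero boundary values. Here $d=n$, or any $d>2$ if $n\le2$.
* $\Lambda=\partial_t-\operatorname{div}(a(t,x)\nabla)$ on $\Omega=\,]0,T[\,\times D$, with zero initial and boundary values. Here $d=n+2$.

Indeed, the evolution operators $U(t,\tau)$ satisfy (1.1), and their kernels are at most $C(t-\tau)^{-n/2}e^{-c|x-x'|^2/(t-\tau)}$ (Aronson [1]). So (1.2) follows from Young's convolution inequality and the respective formulas

$$J_h=h^{-1}\int_0^\infty e^{-t/h}U(t,0)\,dt,\qquad J_hv(t)=h^{-1}\int_0^te^{-(t-\tau)/h}U(t,\tau)v(\tau)\,d\tau.$$

Now let $g:R^N\times R^N\to[0,+\infty]$ satisfy

$$g\ \text{ is convex and lower semicontinuous},\qquad g(0,0)=0. \tag{1.3}$$

Thus $g$ does not depend on the point of $\Omega$, but it may couple its arguments and grow arbitrarily fast. Put

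$$G(y,u)=g(y,u)+\frac1P|u|^P,\qquad L(y,u)=\int_\Omega G(y,u),\qquad \psi(y)=L(y,\Lambda y),$$

with $\psi=+\infty$ on $V\setminus\operatorname{Dom}\Lambda$. For $f\in V'$, the relation $f\in\partial\psi(y)$ means that $y$ is the unique optimal state of the problem

$$\inf\{L(y,u)-(f,y)\ ;\ \Lambda y=u\}. \tag{1.4}$$

Tiba [17] characterized optimal pairs by an adjoint equation, assuming that the domain of the cost has interior points in the state variable. For the Poisson equation he secured this by a growth bound of order $|y|^P$. We ask when the growth bound can be dropped altogether.

**Theorem 1.** *Assume (1.1)–(1.3).*

(i) *If $f\in\partial\psi(y)$, then $u=\Lambda y$ belongs to $L^s$ for every $s<Pd/(d-2)$, with a bound independent of $g$. In particular $y\in L^\infty$ if*

$$d<2P+2. \tag{1.5}$$

(ii) *If (1.5) holds and $g(\cdot,0)$ is finite on $R^N$, then for every $y\in\operatorname{Dom}\Lambda$*

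$$\partial\psi(y)=\{q+\Lambda^*p\ ;\ [q,p]\in\partial L(y,\Lambda y),\ p\in\operatorname{Dom}\Lambda^*\}. \tag{1.6}$$

*If moreover $f\in\partial\psi(y)$ lies in $L^s$ for some $s>d/2$, then $u$ is bounded, and $f=q+\Lambda^*p$ as in (1.6) with $q,p$ bounded.*

For the usual quadratic control cost, (1.5) covers elliptic equations with $n\le5$ and parabolic equations with $n\le3$. For systems of Poisson equations it is necessary, even with smooth data.

**Theorem 2.** *Let $\Omega\subset R^n$ be open, bounded and nonempty, $\Lambda=-\Delta$, $N\ge2$ and $n\ge2P+2$. There are a finite $C^\infty$ function $g$ satisfying (1.3) and $f\in C_0^\infty(\Omega;R^N)$ such that the optimal state $y$ of (1.4) is unbounded and $\partial L(y,\Lambda y)=\emptyset$. Hence (1.6) fails.*

**Theorem 3.** *For the same sets $\Omega$, the conclusion of Theorem 2 holds with $N=1$ in the following cases:*

(a) *$n>\max\{6,2P+2\}$ and $\Lambda=-\operatorname{div}(a\nabla)$, for a suitable scalar function $a$ lying between two positive constants;*

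(b) *$n\ge11$, $P\le3$ and $\Lambda=-\Delta$.*

So (1.5) is exact for $N\ge2$. For scalar elliptic operators with measurable coefficients and $P\ge2$, it is exact apart from the case of equality. The threshold for the scalar Laplacian is not determined here: for $P=2$ the dimensions $6,\dots,10$ remain undecided. No sharpness is claimed for parabolic equations.

Formula (1.6) does not follow from the interiority conditions in [10], [17], or from that of Attouch and Brezis [2]. In our examples, already for $g=|y|^Q$ with $Q>P$, the difference between $\operatorname{Dom}L$ and the graph of $\Lambda$ is a dense proper subspace of $V\times V$. The customary remedy is to use a space of bounded states, as in [7]. This requires bounded controls or $d<2P$, which for the heat equation with $P=2$ means $n=1$.

Beyond that range, weaker multiplier rules are given in [15] and, for variational integrals, in [11]. Boundedness of solutions is known for several problems in which state and control enter the cost separately [8], [9], [13], [18]. I know of no earlier threshold for arbitrary coupled costs.

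Some of the tools are classical. Comparison with a resolvent goes back to Brezis and Stampacchia [4], inequality (2.2) to Brezis and Strauss [5], and Lemma 1 uses the truncation method of [3]. In the counterexamples the solution is prescribed first and the integrand is built afterwards, as in Šverák and Yan [16]. Theorem 3(b) starts from the singular solution of the Gelfand equation, see [6].

Theorem 1 is proved in Section 2, and Theorems 2 and 3 in Section 3. Section 4 gives applications.

## 2. Proof of Theorem 1

Recall that $\partial L(y,u)$ consists of the pairs in $V'\times V'$ which belong to $\partial G(y,u)$ a.e. [14].

Fix an integer $\nu>d/2$. By (1.2), $J_h^\nu$ maps $L^1$ into $L^\infty$. Iterating $A=J_1+J_1A$ gives $A=J_1+\dots+J_1^{2\nu}+J_1^\nu AJ_1^\nu$. Hence, using also duality,

$$A,\ A^*:L^r\to L^s\ \text{ are bounded if }\ 1/r-1/s<2/d. \tag{2.1}$$

A convex lower semicontinuous function $\Phi\ge\Phi(0)=0$ on a Euclidean space is a countable supremum of functions $\zeta\cdot z-c$ with $c\ge0$. Since $J_h1\le1$, we obtain

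$$\Phi(J_hz)\le J_h\Phi(z),\qquad \int\Phi(J_hz)\le\int\Phi(z), \tag{2.2}$$

whenever $z$ and $\Phi(z)$ are integrable.

**Lemma 1.** *Suppose that $\|u\|_P^P\le K$ and $\|u\|_P^P-\|J_hu\|_P^P\le Kh$ for $0<h\le1$. Then for every $s<\sigma:=Pd/(d-2)$ the norm $\|u\|_s$ is bounded in terms of $K,s,P,\Lambda,\Omega$.*

*Proof.* Since $|J_hu|\le J_h|u|$, the function $v=|u|$ satisfies the same hypotheses. Put

$$T(\lambda)=\int(v-\lambda)_+,\qquad \delta_h(\lambda)=T(\lambda)-\int(J_hv-\lambda)_+ .$$

By (2.2), $\delta_h\ge0$. Also

$$P(P-1)\int_0^\infty\delta_h(\lambda)\lambda^{P-2}\,d\lambda=\|v\|_P^P-\|J_hv\|_P^P\le Kh.$$

Given $\lambda>0$, there is therefore $\lambda'\in[2\lambda,3\lambda]$ with $\delta_h(\lambda')\le CKh\lambda^{1-P}$.

Let $w=(v-\lambda)_+$ and fix $\rho>1$ with $1-1/\rho<2/d$. From $J_hv\le\lambda+J_hw$ we get

$$(J_hv-\lambda')_+\le(J_hw-\lambda)_+\le\lambda^{1-\rho}(J_hw)^\rho.$$

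Thus (1.2) yields

$$T(3\lambda)\le T(\lambda')\le CKh\lambda^{1-P}+C\Big(\frac{T(\lambda)}{\lambda h^{d/2}}\Big)^{\rho-1}T(\lambda). \tag{2.3}$$

Suppose that $T(\lambda)\le M\lambda^{1-\sigma}$ and that $h:=\eta M\lambda^{P-\sigma}\le1$. As $(\sigma-P)d/2=\sigma$, inequality (2.3) becomes

$$T(3\lambda)\le C\big\{K\eta+(\eta^{-d/2}M^{1-d/2})^{\rho-1}\big\}M\lambda^{1-\sigma}.$$

Choose first $\eta\le1/K$ small and then $M$ large, so that $C\{\dots\}\le3^{1-\sigma}$. The bound on $T$ then passes from $\lambda$ to $3\lambda$.

The bound holds at the value $\lambda_0$ for which $h=1$, because $T(\lambda_0)\le K\lambda_0^{1-P}=K\eta M\lambda_0^{1-\sigma}$. Consequently $\operatorname{meas}\{v>2\lambda\}\le M\lambda^{-\sigma}$ for $\lambda=3^j\lambda_0$, $j\ge0$. ∎

*Proof of (i).* Comparing $y$ with $0$ gives $\|u\|_P^{P-1}\le P\|A\|\,\|f\|_{P'}$. Next we compare $y$ with $J_hy$. We have $\Lambda J_hy=J_hu$ and $y-J_hy=hJ_hu$. By (2.2), this substitution does not increase the integral of $g$. Hence

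$$\frac1P\big(\|u\|_P^P-\|J_hu\|_P^P\big)\le\psi(y)-\psi(J_hy)\le h(f,J_hu)\le h\|f\|_{P'}\|u\|_P,$$

and Lemma 1 applies. Condition (1.5) is equivalent to $Pd/(d-2)>d/2$, so in that case (2.1) bounds $\|y\|_\infty$.

*Proof of (ii).* The inclusion $\supset$ in (1.6) follows from the definitions. Let $f\in\partial\psi(y)$ and $u=\Lambda y$. With $g^*$ the conjugate of $g$, set

$$g_i(z)=\max_{|\zeta|\le i}\{\zeta\cdot z-g^*(\zeta)-|\zeta|^2/i\},\qquad i=1,2,\dots$$

These functions satisfy (1.3), are $C^1$ with bounded gradient, and increase to $g$. Define $G_i,L_i$ accordingly, let $[y_i,u_i]$ solve the corresponding problem (1.4), and put $[q_i,p_i]=\nabla G_i(y_i,u_i)$. Then $q_i\in L^\infty$, and differentiation with respect to the control gives

$$p_i=A^*(f-q_i),\qquad\text{hence}\qquad (q_i,y_i)+(p_i,u_i)=(f,y_i). \tag{2.4}$$

Fix $s$ with $d/2<s<Pd/(d-2)$. By (i) and its proof, $\|u_i\|_P+\|u_i\|_s\le C$ and $\|y_i\|_\infty\le M$, with constants independent of $i$.

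Write the subgradient inequality for $G_i$ between $[y_i,u_i]$ and $[w,0]$, and maximize over $|w|\le R$. This gives, a.e.,

$$R|q_i|+\frac1P|u_i|^P\le q_i\cdot y_i+p_i\cdot u_i+\max_{|w|\le R}g(w,0).$$

For $R=1$, integration and (2.4) show that $\|q_i\|_1\le C$. For $R=M+1$ we get

$$|q_i|\le|p_i||u_i|+C,\qquad |q_i|\le|p_i|^{P'}+C, \tag{2.5}$$

the second by Young's inequality.

Let $1<r\le s$ be such that $f\in L^r$, and put $1/r_2=1/r-1/s$. Since $1/s<2/d$, there is $r_1\in\,]1,r[$ with $1/r_1-1/r_2<2/d$. From (2.5), (2.4), (2.1) and interpolation with $L^1$,

$$\|q_i\|_r\le C(1+\|p_i\|_{r_2})\le C(1+\|q_i\|_{r_1})\le C(1+\|q_i\|_r^{\vartheta}),\qquad\vartheta<1.$$

So $q_i$ is bounded in $L^r$. If $r=s$, then $p_i$ is bounded in $L^\infty$, and by (2.5) so is $q_i$. Taking $r=\min\{P',s\}$, we see in either case that $q_i$ is bounded in $V'$.

Along a subsequence, $u_i\rightharpoonup\bar u$ in $V$, while $q_i\rightharpoonup q$ and $p_i\rightharpoonup p=A^*(f-q)$ in $V'$. By (2.4), for all $v,w\in V$,

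$$L(v,w)\ge L_i(v,w)\ge\{L_i(y_i,u_i)-(f,y_i)\}+(q_i,v)+(p_i,w).$$

By weak lower semicontinuity and monotone convergence, the lower limit of the expression in braces is at least $L(A\bar u,\bar u)-(f,A\bar u)$. By optimality, this is at least $L(y,u)-(f,y)$. Since $(f,y)=(q,y)+(p,u)$, we conclude that $[q,p]\in\partial L(y,u)$. This proves (1.6).

Under the additional hypothesis on $f$ we may choose $s$ so that $r=s$ is allowed. Then $q$ and $p$ are bounded, and so is $u$, because $|u|^P/P\le q\cdot y+p\cdot u$. ∎

## 3. Proofs of Theorems 2 and 3

Suppose $0\in\Omega$, $n>2P$ and $r=|x|$. In this section $\Lambda=-\operatorname{div}(a(r)\nabla)$, where $a$ is smooth for $r>0$ and lies between two positive constants. Away from the origin, $\Lambda$ is also applied pointwise. For radial $v$ put

$$M_v(r)=\int_0^rv(\rho)\rho^{n-1}d\rho,\qquad \mathcal Rv(r)=\int_r^\infty\frac{M_v(\rho)}{a(\rho)\rho^{n-1}}\,d\rho,$$

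so that $\Lambda\mathcal Rv=v$ when the integrals converge. We first reduce both theorems to a local construction.

**Lemma 2.** *Let $g\in C^\infty$ satisfy (1.3). Let $y_*,p_*$ be smooth and radial in a punctured ball, with*

$$u_*:=\Lambda y_*\ \text{ nowhere zero},\qquad q_*:=-\Lambda p_*,\qquad [q_*,p_*]=\nabla G(y_*,u_*).$$

*Suppose that, for some $\beta<n-2$ and every $\varepsilon>0$,*

$$|y_*|+r|\nabla y_*|+r^2|u_*|=O(r^{-\varepsilon}),\qquad |p_*|+r|\nabla p_*|+r^2|q_*|=O(r^{-\beta}). \tag{3.1}$$

*Then there is $f\in C_0^\infty(\Omega;R^N)$ whose optimal state $y$ equals $y_*$ near $0$. If $q_*\notin L^{P'}$ near $0$, then $\partial L(y,\Lambda y)=\emptyset$.*

*Proof.* In a small ball take nonzero radial cut-off functions $\chi_0,\chi_1,\chi_2\ge0$, all of whose positive powers are smooth. We require $\chi_0=1$ near $0$, and that $\chi_1,\chi_2$ be supported in two disjoint annuli outside the support of $\chi_0$. Set

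$$u=\chi_0u_*+c_1\chi_1+c_2\chi_2,\qquad c_1,c_2\in R^N.$$

Let $y$ be the radial solution of $\Lambda y=u$, $r>0$, which equals $y_*$ near $0$. Outside the supports, $y=e_1+e_2E(r)$ with $E(r)=\int_r^\infty a^{-1}\rho^{1-n}d\rho$. The term $c_j\chi_j$ contributes to $[e_1,e_2]$ a fixed nonzero multiple of $[-c_j\int\chi_jE,\ c_j\int\chi_j]$. As $E$ is strictly monotone, we can choose $c_1,c_2$ so that $e_1=e_2=0$.

The pair $[q,p]=\nabla G(y,u)$ is then smooth off $0$ and compactly supported. The function $f=q+\Lambda p$ vanishes near $0$, so it belongs to $C_0^\infty$.

By (3.1), $u\in V$, the functions $q$, $p$, $|q||y|+|p||u|$ are integrable, and the fluxes of $y$ and $p$ through small spheres tend to zero. Hence $u$ and $f-q$ have zero mean, $y=\mathcal Ru$ and $p=\mathcal R(f-q)$. On radial functions of zero mean supported in our ball, $\mathcal R=A$: this is clear for bounded functions and extends by continuity in $L^1$. Thus $y=Au$ and $p=A(f-q)$. By the symmetry of $A$,

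$$(q,Aw)+(p,w)=(f,Aw) \tag{3.2}$$

for every bounded $w$. Identity (3.2) also holds for $w=u$, by Green's formula outside a small ball, since the boundary terms are $O(r^{n-2-\beta-\varepsilon})$. In particular $L(y,u)\le(q,y)+(p,u)<\infty$.

Given $v\in V$, put $w=J_h^\nu v\in L^\infty$. By (2.2), convexity and (3.2),

$$L(Av,v)\ge L(Aw,w)\ge L(y,u)+(f,Aw-y).$$

Letting $h\to0$ gives $f\in\partial\psi(y)$. Finally, the only possible element of $\partial L(y,u)$ is $[q,p]$. ∎

*Proof of Theorem 2.* We may take $N=2$, since further components can be set to zero and ignored by $g$. Let $k=n-2$, so that $k\ge2P$ and $k\ge3$. We use the variable $t=-\log r$, in which $\Delta v=e^{2t}(v''-kv')$ for radial $v$.

*Step 1: the singular solution.* Put $\alpha=7/4$, $\gamma=(k-2)/(2k)$ and

$$y=\big(\log t,\ \tfrac12\log^2t\big),\qquad Y=y'=t^{-1}(1,\ \log t),$$

$$Z=t^\alpha\big(-\log t-\gamma/t,\ 1\big),\qquad p=\int_2^te^{(k-2)\tau}Z(\tau)\,d\tau .$$

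Then

$$u=-\Delta y=e^{2t}(kY-Y'),\qquad q=\Delta p=e^{kt}(Z'-2Z).$$

The function $y$ is unbounded, and (3.1) holds with $\beta=n-3$. Near $0$ we have $|q|\ge r^{2-n}$, so $q\notin L^{P'}$, because $P\le n/2$.

Write $z=[y,u]$ and $\zeta=[q,p]$. By Lemma 2, it remains to find $g$ with $\nabla G(z(t))=\zeta(t)$ for large $t$.

*Step 2: a positivity property.* We claim that, for some $c>0$ and all $s,t\ge t_0$ with $t_0$ large,

$$\zeta'(t)\cdot z'(s)\ \ge\ c\,\frac{e^{(k-2)t}}{t^{1/4}\log t}\,|z'(s)|. \tag{3.3}$$

Let $\ell=\log(s/t)$, $\lambda=s-t$, $m=\min\{s,t\}$ and

$$H(t,s)=Z(t)\cdot Y(s)=t^\alpha s^{-1}(\ell-\gamma/t).$$

Since

$$u'=e^{2t}\big(2kY+(k-2)Y'-Y''\big),\qquad q'=-e^{kt}\big(2kZ-(k-2)Z'-Z''\big),$$

we have

$$\zeta'(t)\cdot z'(s)=e^{kt}t^\alpha s^{-1}W,\qquad W=(e^{2\lambda}-1)W_1+W_2, \tag{3.4}$$

where

$$W_1=st^{-\alpha}\{2kH+(k-2)H_s-H_{ss}\},\qquad W_2=st^{-\alpha}\{(k-2)(H_s+H_t)-H_{ss}+H_{tt}\}.$$

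After multiplication by $st^{-\alpha}$, the derivatives $H_s,H_{ss},H_t,H_{tt}$ become, respectively,

$$\frac{1-\ell+\gamma/t}{s},\quad \frac{2\ell-3-2\gamma/t}{s^2},\quad \frac{\alpha\ell-1-\gamma(\alpha-1)/t}{t},\quad \frac{\alpha(\alpha-1)\ell-2\alpha+1}{t^2}+O(t^{-3}).$$

Using $|1/s-1/t|\le|\ell|/m$ and the value of $\gamma$, we obtain, uniformly in $s$ and $t$,

$$W_1=2k\ell+O(|\ell|/m+m^{-2}),\qquad W_2=\delta t^{-2}+O(|\ell|/m+m^{-3}),$$

with $\delta=(2-\alpha)\big((k-2)\gamma+2\big)>0$.

If $|\lambda|\le1$, then $\ell$ is comparable to $\lambda/t$. For large $t_0$ this gives

$$W\ge c\lambda^2t^{-1}-C|\lambda|t^{-2}+\delta t^{-2}-Ct^{-3}\ge\tfrac12\delta t^{-2}.$$

If $|\lambda|\ge1$, then $|\ell|\ge1/(2m)$, so $W_1=\ell(2k+O(1/m))$ and $W_2=O(|\ell|/m)$. Moreover $e^{2\lambda}-1$ has the sign of $\ell$ and modulus at least $\frac12(1+e^{2\lambda})$. Hence

$$W\ge|\ell|(1+e^{2\lambda})\qquad\text{for }|\lambda|\ge1. \tag{3.5}$$

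In both cases $W\ge ct^{-2}(1+|\ell|)e^{2\lambda}$. On the other hand,

$$|z'(s)|\le Ce^{2s}s^{-1}\log s\le Ce^{2s}s^{-1}(1+|\ell|)\log t.$$

Together with (3.4), this proves (3.3).

*Step 3: a convex function with the prescribed gradient.* Set

$$\omega(z)=\frac1P|u|^P+\sqrt{1+|z|^2},\qquad \xi(t)=\zeta(t)-\nabla\omega(z(t)).$$

The quantities $|u|,|u'|,|z|,|z'|$ are all comparable to $e^{2t}t^{-1}\log t$. Since $P-1\le(k-2)/2$ and $k\ge3$,

$$\Big|\frac{d}{dt}\nabla\omega(z(t))\Big|\le C(1+|u|^{P-1})\le Ce^{(k-2)t}\Big(\frac{\log t}{t}\Big)^{1/2}.$$

By (3.3), after increasing $t_0$,

$$\xi'(t)\cdot z'(s)\ge\tfrac12\,\zeta'(t)\cdot z'(s)>0,\qquad s,t\ge t_0. \tag{3.6}$$

For $w\in R^4$ define

$$\Phi(t,w)=\xi'(t)\cdot(w-z(t)),\qquad g_1(w)=\xi(t_0)\cdot w+\int_{t_0}^\infty\Phi(t,w)_+\,dt.$$

We have $|\xi'(t)|\le Ce^{kt}t^\alpha\log t$. Writing $z(t)=z(t_0)+\int_{t_0}^tz'$ and using (3.4)–(3.6), we find for $t\ge t_0+1$

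$$\Phi(t,w)\le e^{kt}t^\alpha\Big\{C(1+|w|)\log t-\frac12\int_{t_0}^{t-1}\frac{\log(t/s)}{s}\,ds\Big\}.$$

The integral is asymptotic to $\frac12\log^2t$. So $\Phi(t,w)<0$ for large $t$, locally uniformly in $w$, and $g_1$ is a finite convex function.

The function $\Phi(\cdot,w)$ is real analytic and not identically zero, so its zeros form a null set. Therefore $g_1$ is differentiable, hence $C^1$, with

$$\nabla g_1(w)=\xi(t_0)+\int_{\{t>t_0;\ \Phi(t,w)>0\}}\xi'(t)\,dt.$$

Let $s>t_0$. By (3.6), $\Phi(t,z(s))$ has the sign of $s-t$, and its zero $t=s$ is simple. For $w$ near $z(s)$ there is thus a single zero $\tau(w)$, which depends smoothly on $w$, and $\nabla g_1(w)=\xi(\tau(w))$. In particular $g_1$ is smooth near $z(s)$ and $\nabla g_1(z(s))=\xi(s)$.

*Step 4: smoothing and normalization.* The function $g_2=g_1+\sqrt{1+|w|^2}$ is $C^1$ and locally uniformly convex. It is smooth in a neighbourhood $U$ of the closed set $S=z([t_0+1,\infty[)$.

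Take a locally finite smooth partition of unity $\varphi_0,\varphi_1,\dots$, with $\varphi_0$ supported in $U$ and the others compactly supported outside $S$. Put $g_3=\sum\varphi_jg_{2,j}$, where $g_{2,0}=g_2$ and the other $g_{2,j}$ are mollifications of $g_2$ with radii at most $1$.

The Hessian of $g_3$ is the sum of $\sum\varphi_jD^2g_{2,j}$ and of terms involving only $g_{2,j}-g_2$ and its gradient. The first part is bounded below by a positive continuous function, independent of the radii. The second is smaller than this function if the radii are small enough. So $g_3$ is smooth and convex, and it equals $g_2$ near $S$.

By (3.3) and (3.6), for large $s$,

$$\frac d{ds}g_1(z(s))=\xi(t_0)\cdot z'(s)+\int_{t_0}^s\xi'(t)\cdot z'(s)\,dt\ge0 .$$

Hence $g_3(z(s))\to+\infty$. Finally let $g=\Theta\circ g_3$, where $\Theta$ is smooth and convex, vanishes on $]-\infty,g_3(0)]$, and has derivative $1$ for large arguments. Then $g$ satisfies (1.3), and $\nabla G(z(t))=\xi(t)+\nabla\omega(z(t))=\zeta(t)$ for large $t$. ∎

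*Proof of Theorem 3.* (a) We have $(n-2)P'>n$. So we can choose $b$ with

$$\max\{2,2P-2\}<b<n-4,\qquad (b+2)P'\ge n. \tag{3.7}$$

Since $b>2$ and $n-2-b>2$, we can fix $\theta>1$ so large that

$$\kappa=\frac{(1-\theta^{-2})(1-\theta^{2-n})}{(1-\theta^{-b})(1-\theta^{b+2-n})}<1.$$

Let $\delta>0$ be small. Interpolate linearly the values $\theta^{2j}$ at the integers $j$, and convolve with a mollifier supported in $]0,\delta[$. The resulting function $F$ is smooth and convex, and

$$F>0,\quad F'>0,\quad F(y+1)=\theta^2F(y),\quad F'\le1-\theta^{-2}\ \text{ on }\ ]-\infty,0].$$

Choose a smooth function $y(r)$, $r>0$, with

$$y_r<0,\qquad y(r/\theta)=y(r)+1,\qquad y(1)=-1,\qquad y(1-\delta)=-\delta.$$

Define $u=F(y)$ and $a=-M_u/(r^{n-1}y_r)$. Then $a$ is smooth, positive and invariant under $r\mapsto r/\theta$, and $\Lambda y=u$.

Let $v=\theta^{(b+2)j}$ on $S_j=\,]\theta^{-j-1},\theta^{-j}]$, for all integers $j$. Then $\mathcal Rv$ is decreasing and $\mathcal Rv(r/\theta)=\theta^b\mathcal Rv(r)$. On $S_0$, therefore,

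$$F'(y)\,\mathcal Rv\le\frac{1-\theta^{-2}}{1-\theta^{-b}}\int_{1/\theta}^1\frac{M_v}{M_u}\,(-y_r)\,dr .$$

As $\delta\to0$, the function $u$ tends to $\theta^{2j}$ inside $S_j$ and is dominated by this value. So $M_u$ converges uniformly on $S_0$, while the probability measure $-y_r\,dr$ concentrates at $r=1$. Summing two geometric series, we see that the integral tends to $(1-\theta^{2-n})/(1-\theta^{b+2-n})$. The right-hand side thus tends to $\kappa$. By scaling, we can fix $\delta,\eta>0$ and $\kappa_1<1$ such that

$$(1+\eta)F'(y)\,\mathcal Rv\le\kappa_1v,\qquad r>0. \tag{3.8}$$

Both $v$ and $\theta^{(b+2)y}$ are comparable to $r^{-b-2}$. By (3.8), the Neumann series gives a solution $q$, also comparable to $r^{-b-2}$, of

$$q=\theta^{(b+2)y}+(1+\eta)F'(y)\,\mathcal Rq .$$

This equation shows that $q$ is smooth for $r>0$. Put $p=-\mathcal Rq$. Then $q=-\Lambda p$, condition (3.1) holds with $\beta=b$, and $q\notin L^{P'}$ by (3.7).

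For large arguments define functions $h_1,h_2$ by

$$h_1'(\eta u(r))=u(r)^{P-1}-p(r),\qquad h_2'(y)=\theta^{(b+2)y}-(1+\eta)F'(y)F(y)^{P-1}.$$

The first derivative is smooth, positive and increasing, since $u$ and $-p$ are positive with negative $r$-derivatives. The second has the same properties for large $y$, since the subtracted term and its derivative are $O(\theta^{2Py})$ and $b+2>2P$. Multiplying the derivatives by nondecreasing cut-off functions, we obtain smooth, convex, nondecreasing $h_1,h_2$ on $R$, which vanish up to any prescribed point. With a suitable choice of that point,

$$g(y,u)=h_1\big((1+\eta)F(y)-u\big)+h_2(y)$$

satisfies (1.3). Along our solution the argument of $h_1$ is $\eta u$. For small $r$ we therefore have $G_u=p$ and $G_y=-(1+\eta)F'(y)p+\theta^{(b+2)y}=q$. Lemma 2 applies, and $y$ is unbounded.

(b) Take

$$a=1,\quad \theta=e^{1/2},\quad F(y)=2(n-2)e^y,\quad y=-2\log r,\quad b=\tfrac23n-2,\quad v=r^{-b-2}.$$

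Then $-\Delta y=F(y)$ and (3.7) holds. Moreover

$$F'(y)\,\mathcal Rv=\frac{2(n-2)}{b(n-2-b)}\,v,$$

and the constant is less than $1$, because $n^2-12n+18>0$ for $n\ge11$. So (3.8) holds for small $\eta$, and the rest of the proof is unchanged. ∎

## 4. Applications to control problems

Let $k:\Omega\times R^N\to R$ be measurable in $x$ and convex in $y$, with $|k(x,y)|\le C|y|^P+\beta(x)$ and $\beta\in L^1$. Consider

$$\inf\Big\{\int_\Omega\Big(k(x,y)+g(y,u)+\frac1P|u|^P\Big)\ ;\ \Lambda y=u,\ u\in V\Big\}. \tag{4.1}$$

**Corollary 1.** *Assume (1.1)–(1.3) and (1.5), and let $g(\cdot,0)$ be finite. A pair with $\Lambda y=u$ is optimal for (4.1) if and only if there is $p\in\operatorname{Dom}\Lambda^*$ such that*

$$[-\Lambda^*p,\ p]\in\partial\big(k(x,\cdot)+G\big)(y,u)\quad\text{a.e. in }\Omega.$$

*The optimal state is bounded.*

*Proof.* The integral of $k$ is continuous on $V$. By the sum rule with one continuous term [10], $y$ is optimal if and only if some $f\in\partial\psi(y)$ satisfies $-f\in\partial k(x,y)$ a.e. Theorem 1 now gives necessity and boundedness. Sufficiency follows by integrating the subgradient inequality. ∎

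**Corollary 2.** *Let $\Omega\subset R^n$ be a smooth bounded domain, $\Lambda=-\Delta$ and $P=2$. If $n\le5$, the optimal pair of (1.4) is of class $C^\infty(\bar\Omega)$ for every finite $C^\infty$ function $g$ satisfying (1.3) and every $f\in C^\infty(\bar\Omega)$. For $N\ge2$ this is false in every dimension $n\ge6$.*

*Proof.* For $n\le5$, Theorem 1 gives bounded functions $y,u,p$ with

$$-\Delta y=u,\qquad -\Delta p=f-g_y(y,u),\qquad p=u+g_u(y,u),$$

and $y=p=0$ on the boundary. The last equation determines $u$ as a smooth function of $[y,p]$, since $I+g_{uu}\ge I$. The $L^s$ and Schauder estimates then give smoothness. The second assertion follows from Theorem 2. ∎

Part (i) of Theorem 1 also applies to state constraints. Let $\Lambda$ be the parabolic operator of Section 1, with $D$ Lipschitz and $n\le3$. Let $\mathcal K\subset R^N\times R^N$ be closed and convex, with $0\in\mathcal K$, and let $y_d\in L^2(\Omega;R^N)$. Consider

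$$\inf\Big\{\frac12\int_\Omega\big(|y-y_d|^2+|u|^2\big)\ ;\ \Lambda y=u,\ [y,u]\in\mathcal K\ \text{a.e.}\Big\}. \tag{4.2}$$

Since $3>(n+2)/2$, the operator $A$ maps $L^3(\Omega)$ boundedly into $C(\bar\Omega)$ ([12], Ch. III). Its adjoint therefore maps measures into $L^{3/2}$.

**Corollary 3.** *The optimal control of (4.2) belongs to $L^3$, and the optimal state is continuous on $\bar\Omega$.*

*Suppose in addition that $\mathcal K=K_1\times K_2$ with $0\in\operatorname{int}K_1$. Then an admissible pair is optimal if and only if $u\in L^3$ and there is an $R^N$-valued Radon measure $\mu$ on $\bar\Omega$ such that*

$$u=\operatorname{Proj}_{K_2}A^*(y_d-y-\mu)\ \text{ a.e.},\qquad \int_{\bar\Omega}(v-y)\cdot d\mu\le0\quad\forall v\in C(\bar\Omega;K_1).$$

*Proof.* Apply Theorem 1(i) with $f=y_d$ and with $g$ equal to $\frac12|y|^2$ on $\mathcal K$ and $+\infty$ elsewhere. As $3<2(n+2)/n$, the optimal control lies in $L^3$. Problem (4.2) therefore has the same solution as its restriction to controls in $L^3$.

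In the product case, the state part of the cost, including the indicator of $K_1$, is continuous on $C(\bar\Omega;R^N)$ at $A0=0$. The control part is finite at $0$. The Fenchel–Rockafellar theorem [10] thus applies to the restricted problem, and its extremality relations are those stated. ∎

## REFERENCES

1. Aronson D. G. — *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa 22 (1968), 607–694.
2. Attouch H., Brezis H. — *Duality for the sum of convex functions in general Banach spaces*, in: Aspects of Mathematics and its Applications, North-Holland, 1986, 125–133.
3. Bakry D., Coulhon T., Ledoux M., Saloff-Coste L. — *Sobolev inequalities in disguise*, Indiana Univ. Math. J. 44 (1995), 1033–1074.
4. Brezis H., Stampacchia G. — *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France 96 (1968), 153–180.
5. Brezis H., Strauss W. A. — *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan 25 (1973), 565–590.
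6. Brezis H., Vázquez J. L. — *Blow-up solutions of some nonlinear elliptic problems*, Rev. Mat. Univ. Complut. Madrid 10 (1997), 443–469.
7. Casas E. — *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim. 35 (1997), 1297–1327.
8. Casas E., Mateos M., Vexler B. — *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), 803–822.
9. Casas E., Wachsmuth D. — *A note on existence of solutions to control problems of semilinear partial differential equations*, arXiv:2203.12996.
10. Ekeland I., Temam R. — *Convex Analysis and Variational Problems*, North-Holland, 1976.
11. Koch L., Kristensen J. — *On the validity of the Euler–Lagrange system without growth assumptions*, arXiv:2203.00333.
12. Ladyzhenskaya O. A., Solonnikov V. A., Ural'tseva N. N. — *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.
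13. Pieper K., Vexler B. — *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim. 51 (2013), 2788–2808.
14. Rockafellar R. T. — *Integrals which are convex functionals*, Pacific J. Math. 24 (1968), 525–539.
15. Schiela A. — *State constrained optimal control problems with states of low regularity*, SIAM J. Control Optim. 48 (2009), 2407–2432.
16. Šverák V., Yan X. — *Non-Lipschitz minimizers of smooth uniformly convex functionals*, Proc. Natl. Acad. Sci. USA 99 (2002), 15269–15276.
17. Tiba D. — *Subdifferentials of composed functions and applications in optimal control*, An. Şt. Univ. „Al. I. Cuza" Iaşi, S. I a, 23 (1977), f. 2.
18. Tomi F. — *Über elliptische Differentialgleichungen 4. Ordnung mit einer starken Nichtlinearität*, Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II (1976), 33–42.
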